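# Causal Mediation Analysis for Panel Data with Unobserved Reversible Markov Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study direct and indirect effects in panel data when an unobserved confounder changes over time, separately for each unit. The confounder is a stationary, time-reversible Markov chain on an arbitrary standard Borel space. It is unaffected by the observed variables, and its transition operator is injective. In a nonseparable model with carryover, additive period effects, independent shocks, overlap, bounded continuous densities, and no feedback, we show that the law of the observed process identifies all history-specific mediation effects. No covariate, instrument, or completeness condition is needed. Feedback can be allowed if a covariate unaffected by treatment has a different distribution in each hidden state. For finitely valued treatments and mediators and bounded outcomes, without carryover or feedback, we determine the minimax exponent. Suppose that the spectrum of the transition operator is at least $\rho$ and that every treatment–mediator probability is at least $\kappa$, with $\kappa$ below an explicit bound. With $N$ units and $T\gg\log N$ periods, the minimax error is of order
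$$
N^{-1/2}+(NT)^{-\beta_*+o(1)},\qquad \beta_*=\frac2\pi\arctan\sqrt{\frac{\kappa\rho}{1-\rho+\kappa\rho}} .
$$
The threshold panel length for root-$N$ estimation is therefore $N^{1/(2\beta_*)-1+o(1)}$.

## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable (Robins and Greenland, 1992; Pearl, 2001). Its main obstacle is unobserved confounding, which randomizing the treatment does not remove from the mediator–outcome relation. Repeated observations help when the confounder is fixed. Many confounders are not fixed. Local demand moves employment, wages, and income together, and underlying health moves medication, biomarkers, and symptoms together.

Longitudinal mediation methods usually require such variables to be measured (VanderWeele and Tchetgen Tchetgen, 2017). Wu and Xiao (2026) relax this requirement in a partially linear model with two-way fixed effects. They allow arbitrary time-invariant confounding and remove observed time-varying confounding by double/debiased machine learning. Their simulation suggests a further question. Its confounders are unit effects and independent Gaussian autoregressions, and both have the same law when time runs backward. A unit effect is the simplest time-reversible Markov chain. Can a panel remove other reversible chains without observing them?

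Proxy methods handle hidden confounders under completeness conditions, which require observed variables to be rich enough to invert the hidden distribution (Hu and Shum, 2012; Miao et al., 2018; Deaner, 2018). Dukes et al. (2023) and Bai et al. (2026) develop proxy methods for mediation. For hidden Markov models with finitely many states, identification follows from rank conditions (Allman et al., 2009). The closest result to ours is that of Alexandrovich et al. (2016), who need only an ergodic, invertible transition matrix and distinct emission distributions. Our argument is also related to the observability theory of van Handel (2009). We allow an arbitrary state space, about which each period may reveal only a few bits.

A second literature restricts how heterogeneity varies over time. Chernozhukov et al. (2013) treat nonseparable time-invariant heterogeneity using the first period in which a treatment value occurs. Our estimator extends that device. Nonparametric two-way models let fixed unit characteristics interact with shocks common to all units (Freeman and Kristensen, 2026; Zhang, 2026), whereas our confounder has its own random path in every unit. Time symmetry has also been used to test whether a lagged association is spurious (Kenny, 1975; Haufe et al., 2013). Such comparisons of leads and lags do not by themselves recover a contemporaneous effect.

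There are two difficulties. First, the hidden state generally cannot be estimated consistently, even from an infinite trajectory, so no fitted confounder is available for adjustment. Second, observations from different periods are generated under different hidden states, whereas a natural effect combines the mediator and outcome mechanisms at the same state. We use self-adjointness of the transition operator to cancel the movement of the state between observations.

We obtain three sets of results. First, without feedback, the law of the observed process identifies the distribution of every nested potential outcome. The model has independent shocks, overlap, and bounded continuous densities. The confounder may modify all effects, but it must evolve autonomously and have an injective transition operator. With feedback, identification holds if an exogenous covariate has distinct distributions in distinct hidden states. Examples show that reversibility, injectivity, and this separation condition cannot simply be dropped.

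Second, we construct an estimator for finitely valued treatments and mediators and bounded outcomes, without carryover or feedback. It needs lower bounds on overlap and on the spectrum of the transition operator, and it fits no model of the hidden state. It converges at a polynomial rate with $T$ of order $\log N$.

Third, under an explicit upper bound on the overlap constant, we prove that its exponent cannot be improved. This gives the panel length at which the time variation of the confounder stops affecting the rate.

Our model does not contain that of Wu and Xiao (2026), who allow feedback with fixed $T$ when the hidden confounder is constant. Section 2 presents the model and the identification results. Section 3 constructs the estimator, Section 4 gives its asymptotic theory, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem setup

### 2.1 Notation and framework

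Units $i=1,\ldots,N$ are independent and identically distributed, and we omit $i$ when possible. The process is defined for $t\in\mathbb Z$. In each period the hidden state $S_t$ is realized first, followed by the treatment $D_t$, the mediator $M_t$, and the outcome $Y_t$.

**Assumption 1 (Reversible confounding).** The process $(S_t)$ is stationary on a standard Borel space, with marginal law $\pi$. Given everything realized through period $t$, the law of $S_{t+1}$ is $P(S_t,\cdot)$. The pairs $(S_t,S_{t+1})$ and $(S_{t+1},S_t)$ have the same law.

The state space, $\pi$, and $P$ are unknown. Write $Pf(s)=\mathrm E\{f(S_{t+1})\mid S_t=s\}$. Reversibility says that $P$ is self-adjoint on $L^2(\pi)$.

**Assumption 2 (Persistence).** If $f\in L^2(\pi)$ and $Pf=0$, then $f=0$.

Thus no feature of the confounder is completely forgotten in one period. This is automatic for a reversible continuous-time process with a strongly continuous semigroup, observed at regular intervals, because then $P=e^{-H}$ with $H$ self-adjoint.

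Both assumptions hold for unit effects, for which $P=I$. They also hold for stationary Gaussian AR(1) processes with nonzero coefficients and for vectors of independent such components. Ergodicity is not required, so $S_t$ may contain a unit effect that governs the dynamics of its other components.

### 2.2 Causal estimands

Interventions begin in period 1, and earlier variables keep their natural values. Let $M_t(\bar d)$ and $Y_t(\bar d,\bar m)$ be the potential mediator and outcome under histories $\bar d=(d_1,\ldots,d_t)$ and $\bar m=(m_1,\ldots,m_t)$. Let $\bar M(\bar d)$ be the potential mediator history, and put
$$
\Psi_t(\bar d,\bar d')=\mathrm E\,Y_t\{\bar d,\bar M(\bar d')\}.
$$

**Definition 1 (History-specific effects; Wu and Xiao, 2026).** Whenever the expectations exist,
$$
\begin{aligned}
\mathrm{CDE}_t&=\mathrm E\{Y_t(\bar d,\bar m)-Y_t(\bar d^*,\bar m)\},\\
\mathrm{NDE}_t&=\Psi_t(\bar d,\bar d^*)-\Psi_t(\bar d^*,\bar d^*),\\
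\mathrm{NIE}_t&=\Psi_t(\bar d,\bar d)-\Psi_t(\bar d,\bar d^*).
\end{aligned}
$$
These are the controlled direct, natural direct, and natural indirect effects. The total effect is $\mathrm{NDE}_t+\mathrm{NIE}_t$.

### 2.3 Mediation model for the potential outcomes

For a known bound $L$ on the length of carryover, let
$$
\begin{aligned}
D_t&=f_D(S_t,U_t^D)+\lambda_t^D,\\
M_t&=f_M(D_{t-L:t},S_t,U_t^M)+\lambda_t^M,\\
Y_t&=f_Y(D_{t-L:t},M_{t-L:t},S_t,U_t^Y)+\lambda_t^Y .
\end{aligned}\tag{1}
$$
Potential variables are obtained by substitution. The functions are unknown, the shocks may have any dimension, and the period effects $\lambda_t$ are unknown constants. Each observed variable takes values in a Euclidean space or in a finite set. In the latter case its period effect is zero.

**Assumption 3 (Independent shocks).** Each shock is independent of all states, shocks, and variables realized before it, and its law does not depend on $t$.

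**Assumption 4 (Densities and overlap).** Given its observed arguments $z$ and the state $s$, each of $f_D,f_M,f_Y$ has a density $q_D,q_M,q_Y$ with respect to Lebesgue or counting measure. The densities $q(v\mid z,s)$ are bounded and are continuous in $(v,z)$. The densities $q_D$ and $q_M$ are positive.

All confounding thus runs through the current state, which may enter the three equations in any way. Model (1) has no feedback: the treatment does not respond to past observed variables, and neither the mediator nor the outcome responds to its own past.

### 2.4 Identification

A quantity is *identified* if it takes the same value in any two specifications that satisfy the stated assumptions and give the same observed law on every finite window of periods. The two specifications may have different state spaces.

**Theorem 1 (Identification).** Under model (1) and Assumptions 1–4, the laws of $Y_t(\bar d,\bar m)$ and $Y_t\{\bar d,\bar M(\bar d')\}$ are identified for all $t\ge1$ and all histories. Hence every effect in Definition 1 is identified.

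Observed densities are expectations of products of $P$ and the mechanisms $q_D,q_M,q_Y$. Counterfactual densities are other such products, with some factors removed or evaluated at conflicting treatments. The proof shows that injective self-adjoint factors can be cancelled, which leads from the first kind of product to the second.

To allow feedback, suppose that a covariate $X_t$, with values in a standard Borel space, is observed just after $S_t$.

**Assumption 5 (Feedback with a separating covariate).**

(i) $X_t=f_X(S_t,U_t^X)$, and distinct states $s$ give distinct laws of $f_X(s,U_t^X)$.

(ii) Each of $D_t,M_t,Y_t$ is a function of $S_t$, its own shock, and the observed variables that precede it in periods $t-L,\ldots,t$, except that outcomes do not enter the mediator equation. These functions may change arbitrarily with $t$.

(iii) The conditional densities of $D_t,M_t,Y_t$ are positive and continuous in all treatment, mediator, and outcome arguments.

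**Theorem 2 (Identification with feedback).** Under Assumptions 1–3 and 5, the conclusion of Theorem 1 holds.

Condition (i) is much weaker than completeness of $X_t$. For a real-valued confounder, one binary covariate with an unknown, strictly increasing success probability suffices.

**Proposition 1 (Role of the assumptions).** The natural indirect effect is not identified if (i) Assumption 2 is dropped from Theorem 1, (ii) reversibility is dropped from Theorem 1, or (iii) the separation condition is dropped from Theorem 2.

## 3 Estimation

### 3.1 Outcomes at successive visits

We now observe periods $1,\ldots,T$ and take $L=0$ in (1). The treatment and mediator each take finitely many values, at least two. Let $J$ be the number of mediator values and $Q$ the number of treatment–mediator pairs. Write $Y_t^\circ=Y_t-\lambda_t^Y\in\mathbb R$.

For $0<\rho<1$ and $0<\kappa\le1/Q$, let $\mathcal P(\rho,\kappa)$ contain all such models that satisfy Assumptions 1 and 3 and
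$$
\langle f,Pf\rangle\ge\rho\|f\|^2\ \ \text{for all } f\in L^2(\pi),\qquad \Pr(D_t=d,M_t=m\mid S_t)\ge\kappa,\qquad |Y_t^\circ|\le1 .\tag{2}
$$
The first condition is a uniform version of Assumption 2. It holds, for example, for every reversible chain that stays in place with probability at least $(1+\rho)/2$. It excludes nonconstant Gaussian autoregressions, whose eigenvalues accumulate at zero. Define
$$
\rho_\kappa=\frac{\kappa\rho}{1-\rho+\kappa\rho},\qquad \beta(x)=\frac2\pi\arctan\sqrt x,\qquad \beta_*=\beta(\rho_\kappa)\in(0,\tfrac12).
$$

Let $g_{dm}(s)=\Pr(M_t=m\mid D_t=d,S_t=s)$ and $\mu_{dm}(s)=\mathrm E(Y_t^\circ\mid D_t=d,M_t=m,S_t=s)$. Then
$$
\Psi_t(d,d')=\lambda_t^Y+\int\psi_{d,d'}\,d\pi,\qquad \psi_{d,d'}=\sum_m g_{d'm}\,\mu_{dm}.
$$

Starting from period $t$, let $\tau_j$ be the $j$th later period with treatment $d'$. Let $\tau_{jl}$ be the $l$th period after $\tau_j$ with treatment $d$ and mediator equal to $M_{\tau_j}$.

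If the confounder were constant, every $Y^\circ_{\tau_{jl}}$ would have mean $\int\psi_{d,d'}\,d\pi$. When the confounder moves, the mean depends on $(j,l)$. The next lemma shows that the target is the extrapolation of these means to $j=l=0$.

**Lemma 1.** For every model in $\mathcal P(\rho,\kappa)$ and all $d,d'$, there is a holomorphic function $\Phi:\mathbb C\setminus[\rho_\kappa,1]\to L^2(\pi)$ such that
$$
\Phi(0)=\psi_{d,d'},\qquad \|\Phi(\zeta)\|\le\frac{J}{\kappa\,\mathrm{dist}(\zeta,[\rho_\kappa,1])^2},
$$
and, for $|\zeta|>1$,
$$
\Phi(\zeta)=\sum_{j,l\ge1}\zeta^{-j-l}\,\mathrm E(Y^\circ_{\tau_{jl}}\mid S_t=\cdot\,).
$$

The data give $\Phi$ outside the unit disc, and we need its value at the center. The following weights carry out the continuation.

**Lemma 2.** Fix $0<a<\beta_*$. There are $R>1$, $\eta>0$, and $C<\infty$, depending only on $(\rho_\kappa,a)$, with the following property. For each $\delta\in(0,1)$ there are real weights with
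$$
|w_k|\le\delta^{1-1/(2a)}R^{-k},\qquad k\ge1,
$$
such that
$$
\Big\|\Phi(0)-\sum_{k\ge1}w_k\Phi_k\Big\|\le C\delta\sup\big\{\|\Phi(\zeta)\|:\mathrm{dist}(\zeta,[\rho_\kappa,1])\ge\eta\big\}
$$
for every Hilbert-space-valued $\Phi$ that is holomorphic off $[\rho_\kappa,1]$ and equals $\sum_{k\ge1}\Phi_k\zeta^{-k}$ for $|\zeta|>1$.

The weights are the explicit integrals in (A.3).

### 3.2 Estimation algorithm

Fix $d\ne d^*$, and let $\vartheta$ be the natural direct or indirect effect. Let $\psi$ be the corresponding difference of the functions $\psi_{d,d'}$, so that $\vartheta=\int\psi\,d\pi$. We remove period effects with the auxiliary-fold demeaning of Wu and Xiao (2026).

**Algorithm 1 (Extrapolation over visits).** Let $N\ge2$ and $0<a<\beta_*$.

1. With $R$ from Lemma 2, set $u=\log[R/\{\kappa+(1-\kappa)R\}]>0$ and
$$
\delta=\max\{(NT)^{-a},e^{-uaT}\},\qquad W=\Big\lceil\frac{\log(1/\delta)}{ua}\Big\rceil\le T .
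$$
Let $n=\lfloor T/W\rfloor$ and $\mathcal T=\{0,W,\ldots,(n-1)W\}$.

2. Split the units into an evaluation fold $\mathcal F$ of size $N_1=\lceil N/2\rceil$ and an auxiliary fold. Let $Y^*_{it}$ be $Y_{it}$ minus the period-$t$ mean outcome of the auxiliary fold.

3. For each $i\in\mathcal F$ and each starting period $t\in\mathcal T$, compute
$$
\sum_{j,l\ge1}w_{j+l}\,Y^*_{i,\min(\tau_{jl},\,t+W)}
$$
for the two treatment pairs that define $\vartheta$, and take the difference.

4. Let $Z_i$ be the average of these differences over $t\in\mathcal T$. Report $\hat\vartheta=N_1^{-1}\sum_{i\in\mathcal F}Z_i$ and the sample standard deviation $\hat s$ of the $Z_i$.

## 4 Asymptotic theory

Let $\bar\psi_i=n^{-1}\sum_{t\in\mathcal T}\psi(S_{it})$. This is the average effect for unit $i$ that one could compute from the hidden states and the true mechanisms. It has mean $\vartheta$ and satisfies $|\bar\psi_i|\le2$.

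**Theorem 3 (Oracle representation).** There is a constant $C$, depending only on $(\rho,\kappa,a,J)$, such that for all $N\ge2$, $T\ge1$, and models in $\mathcal P(\rho,\kappa)$,
$$
\mathrm E\Big(\hat\vartheta-\frac1{N_1}\sum_{i\in\mathcal F}\bar\psi_i\Big)^2\le C\delta^2W^3 .\tag{3}
$$
Suppose further that $N\to\infty$, that $T\ge N^b$ for some $b>1/(2a)-1$, and that $\mathrm{Var}(\bar\psi_i)$ is bounded away from zero. Then
$$
\sqrt{N_1}\,(\hat\vartheta-\vartheta)/\hat s\xrightarrow{d}N(0,1).
$$

For a fixed model, the variance condition holds whenever the mean effect varies with a unit effect contained in $S_t$.

To assess optimality, define the minimax risk over all estimators,
$$
\mathcal R_{N,T}=\inf_{\tilde\vartheta}\ \sup_{\mathcal P(\rho,\kappa)}\{\mathrm E(\tilde\vartheta-\vartheta)^2\}^{1/2}.
$$

**Theorem 4 (Minimax rate).** Let $\vartheta$ be the natural direct or indirect effect, and let $0<\epsilon<\beta_*$. There are constants $c,C>0$, depending only on $(\rho,\kappa,\epsilon,J,Q)$, such that for all $N\ge2$ and $T\ge1$,
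$$
\mathcal R_{N,T}\le C\{N^{-1/2}+(NT)^{-\beta_*+\epsilon}+e^{-cT}\}.
$$
If $(Q-1)\kappa\le\rho(1-\kappa)$, then also
$$
\mathcal R_{N,T}\ge c\{N^{-1/2}+(NT)^{-\beta_*-\epsilon}+e^{-CT}\}.
$$

The first term is sampling variation across units. The second is the cost of a moving confounder. The third is a failure of identification from finitely many periods.

Under the condition for the lower bound, a number of periods of order $\log N$ is therefore necessary and sufficient for a polynomial rate in $N$. If $T\asymp N^b$, root-$N$ estimation is possible for $b>1/(2\beta_*)-1$ and impossible for $b<1/(2\beta_*)-1$.

As $\rho\to1$, the exponent $\beta_*$ tends to $1/2$ and the threshold exponent tends to zero, in agreement with the fixed-effects case. For a binary treatment and mediator with $\rho=0.9$ and $\kappa=0.1$, we have $\beta_*\approx0.384$, and the threshold is $T\approx N^{0.30}$.

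**Remark 1.** The total effect is easier to estimate than its decomposition. It requires only visits to a treatment value, which have probability at least $J\kappa$. The proof of Theorem 3, applied to the statistic $-\sum_jw_jY^*_{\tau_j}$ and a single resolvent in (A.1), gives the upper bound with $\kappa$ replaced by $J\kappa$. The resulting exponent is strictly larger.

## 5 Conclusion

Panel data can remove time-varying confounders as well as fixed ones. In model (1), under independent shocks and the density and overlap conditions, a persistent reversible Markov confounder need not be measured, whatever its dimension. In the static discrete model, the cost of not measuring it is an explicit exponent determined by persistence and overlap.

Three questions remain open. The first is the minimax rate with carryover, continuous mediators, or feedback. The second is adaptation to unknown $\rho$ and $\kappa$. The third is which restricted forms of feedback permit identification without a separating covariate.

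## Appendix A Proofs

We repeatedly use the following fact.

**Lemma A1 (Cancellation).** Let $B$ be a bounded, injective, self-adjoint operator on a Hilbert space, and let $\mathcal V$ be a closed subspace with $B\mathcal V\subset\mathcal V$. If $Bg\in\mathcal V$, then $g\in\mathcal V$.

*Proof.* Self-adjointness gives $B\mathcal V^\perp\subset\mathcal V^\perp$. Write $g=g_1+g_2$ with $g_1\in\mathcal V$ and $g_2\in\mathcal V^\perp$. Then $Bg_2=Bg-Bg_1$ lies in both subspaces. Hence $Bg_2=0$, and so $g_2=0$. Q.E.D.

### A.1 Proof of Theorem 1

Number the variables $D,M,Y$ by $k=1,2,3$, and call $(k,t)$ a node. Its parents are the nodes $(j,t')$ with $j<k$ and $t-L\le t'\le t$. A finite set of nodes is *ancestral* if it contains the parents of its members. Given the path of $S$, the density of an ancestral set is the product of the mechanisms of its nodes, by Assumptions 1 and 3.

Take two specifications with the same observed law, and mark the second by tildes. On $L^2(\pi)\oplus L^2(\tilde\pi)$, let $\mathbf P=P\oplus\tilde P$ and $\mathbf 1=(1,1)$. Let $\mathbf q_{kt}(v,z)$ multiply the two components by
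$$
q_k(v-\lambda^k_t\mid z,\cdot)\quad\text{and}\quad\tilde q_k(v-\tilde\lambda^k_t\mid z,\cdot),
$$
respectively. All these operators are bounded and self-adjoint. The operator $\mathbf P$ is injective, and so is $\mathbf q_{kt}(v,z)$ for $k\le2$.

**Step 1: A subspace on which the specifications agree.** Choose an ancestral set lying in periods after $t$, and choose values for its nodes. Its conditional density at those values given $S_t$, computed in each specification, is a pair $(g,\tilde g)$. Let $\mathcal G_t$ be the set of all such pairs. The empty set gives $\mathbf 1\in\mathcal G_t$. Let $\mathcal V$ be the closed linear span of $\bigcup_{t\in\mathbb Z}\mathcal G_t$.

The integrals $\int g\,d\pi$ and $\int\tilde g\,d\tilde\pi$ are observed densities. They are continuous in the chosen values by dominated convergence, so they agree at all values. Hence the two components of every element of $\mathcal V$ have equal means. Moreover, $\mathbf P\mathcal G_t\subset\mathcal G_{t-1}$, so $\mathbf P\mathcal V\subset\mathcal V$.

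**Step 2: Every mechanism preserves $\mathcal V$.** We use induction on $k$. Suppose that all $\mathbf q_{jt}(v,z)$ with $j<k$ preserve $\mathcal V$.

Fix $\mathbf g\in\mathcal G_t$ and $(v,z)$. Enlarge the set defining $\mathbf g$ by the node $(k,t)$ and its ancestors, which lie in periods $t_0=t-(k-1)L,\ldots,t$. Give the node the value $v$, its parents the value $z$, and its other ancestors any values. The Markov property gives
$$
\mathbf P\mathbf G_{t_0}\,\mathbf P\mathbf G_{t_0+1}\cdots\mathbf P\mathbf G_t\,\mathbf q_{kt}(v,z)\,\mathbf g\in\mathcal G_{t_0-1}.
$$
Here $\mathbf G_{t'}$ is the product of the mechanisms of the proper ancestors in period $t'$, or the identity if there are none. Each $\mathbf G_{t'}$ is injective and self-adjoint, and it preserves $\mathcal V$ by the induction hypothesis. Applying Lemma A1 to the factors from left to right yields
$$
\mathbf q_{kt}(v,z)\,\mathcal G_t\subset\mathcal V .
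$$

Taking $\mathbf g=\mathbf 1$ and using Step 1, we obtain
$$
\int q_k(v-\lambda^k_t\mid z,s)\,\pi(ds)=\int\tilde q_k(v-\tilde\lambda^k_t\mid z,s)\,\tilde\pi(ds)\qquad\text{for all }v,t.
$$
A probability density on a Euclidean space has no nonzero period, so $\lambda^k_t-\tilde\lambda^k_t$ does not depend on $t$. For a finitely valued variable this difference is zero by convention.

The family $\{\mathbf q_{kt}(v,z)\}_{v,z}$ is therefore the same for every $t$. Each member maps every $\mathcal G_t$ into $\mathcal V$ and, being bounded, preserves $\mathcal V$. This completes the induction.

**Step 3: Counterfactual laws.** Consider $Y_t\{\bar d,\bar M(\bar d')\}$ jointly with the potential mediators and pre-intervention variables on which it depends. Given the path of $S$, their density is a finite product of mechanisms, with $\bar d'$ in the mediator factors and $\bar d$ in the outcome factor.

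In the two specifications, the unconditional densities are therefore the means of the two components of a vector
$$
\mathbf G'_1\mathbf P\mathbf G'_2\cdots\mathbf P\mathbf G'_r\mathbf 1,
$$
where each $\mathbf G'_j$ is a product of mechanisms. This vector lies in $\mathcal V$ by Step 2, so the densities agree by Step 1. The same argument applies to $Y_t(\bar d,\bar m)$. Q.E.D.

### A.2 Proof of Theorem 2

Take two specifications with the same observed law. In each, relabel the state $s$ by the law of $X_t$ given $S_t=s$. This loses no information, because an injective Borel map between standard Borel spaces is a Borel isomorphism onto its image. Both states now take values in the same space of probability measures, and $\Pr(X_t\in B\mid S_t=s)=s(B)$.

Let $\mathcal V$ consist of the pairs $(g,\tilde g)$ such that
$$
\mathrm E\{A\,g(S_t)\}=\tilde{\mathrm E}\{A\,\tilde g(S_t)\}
$$
for every $t$ and every bounded function $A$ of the observed history through $t$. This is a closed subspace containing $\mathbf 1$.

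Let $\mathbf g\in\mathcal V$. Applying the definition at time $t+1$ to $A\,1\{X_{t+1}\in B\}$ shows that $\mathbf P\{s(B)\mathbf g\}\in\mathcal V$. Taking $B$ to be the whole space gives $\mathbf P\mathcal V\subset\mathcal V$. Lemma A1 then gives $s(B)\mathbf g\in\mathcal V$ for every $B$.

Consider the bounded Borel functions $F(s)$ for which multiplying both components by $F$ preserves $\mathcal V$. They form an algebra that is closed under bounded pointwise limits. It contains the maps $s\mapsto s(B)$, which generate the Borel $\sigma$-field. By the monotone class theorem it contains every bounded Borel function.

Since $F\mathbf 1\in\mathcal V$, the joint law of $S_t$ and the observed history through $t$ is the same in both specifications. Since $F_1\mathbf PF_2\mathbf 1\in\mathcal V$, so is the law of $(S_t,S_{t+1})$.

The first fact shows that the conditional densities of $D_t,M_t,Y_t$ given their arguments agree almost surely. By positivity and continuity, for almost every value of $(X_{t-L:t},S_t)$ they agree at all treatment, mediator, and outcome values. The two facts also determine the joint law of the observed history through period 0 and $(S_{t'},X_{t'})_{1\le t'\le t}$.

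Given these variables, the potential mediators and nested outcomes have as density the product of the mediator mechanisms at $\bar d'$ and the outcome mechanisms at $\bar d$. This uses the independence of the shocks and the exclusion of outcomes from the mediator equation. Their laws therefore agree. The argument for $Y_t(\bar d,\bar m)$ is the same. Q.E.D.

### A.3 Proof of Proposition 1

All shocks below are independent centered Gaussian variables, with variance one unless stated otherwise. We consider the indirect effect of raising $d_t$ by one.

(i) Let $S_t$ be independent standard Gaussian variables, and let
$$
D_t=S_t+U^D_t,\qquad M_t=S_t+U^M_t,\qquad Y_t=M_t+U^Y_t.
$$
The chain is reversible and the indirect effect is zero. The same observed law arises with a constant state, $D_t\sim N(0,2)$, and $M_t=D_t/2+\sqrt{3/2}\,U_t^M$. There the indirect effect is $1/2$.

(ii) In the first model of (i), replace the state by the sequence $(S_{t+j})_{j\in\mathbb Z}$. This is a stationary Markov chain whose transition operator is unitary, hence injective. The observed law and the effect are unchanged.

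(iii) Let $X_t$ be constant. Consider the stationary system
$$
S_t=rS_{t-1}+\eta_t,\qquad A_t=\phi A_{t-1}+S_t+\varepsilon_t,
$$
$$
D_t=A_t+B_t,\qquad M_t=A_t-B_t,\qquad Y_t=M_t+U_t^Y,
$$
with shocks $\eta_t,\varepsilon_t,B_t$, where $\mathrm{Var}(\varepsilon_t)=\sigma^2$ and $\mathrm{Var}(\eta_t)=v$.

Put $I_t=\phi(D_{t-1}+M_{t-1})/2+S_t$. The system has the structural form
$$
D_t=I_t+(\varepsilon_t+B_t),\qquad M_t=I_t+\frac{\sigma^2-1}{\sigma^2+1}(D_t-I_t)+\xi_t,
$$
where $\xi_t$ is nondegenerate Gaussian and independent of $\varepsilon_t+B_t$. All conditions of Theorem 2 other than separation hold when $r\ne0$.

Take $(\phi,r,\sigma^2,v)$ equal to $(\frac14,\frac12,2,\frac52)$ or $(\frac12,\frac14,4,\frac34)$. In both cases $A_t-\frac34A_{t-1}+\frac18A_{t-2}$ is a Gaussian MA(1) process with variance $5$ and first autocovariance $-1$. The observed laws therefore coincide. The indirect effects are $1/3$ and $3/5$. The example adapts the classical ambiguity between state dependence and serial correlation (Griliches, 1967). Q.E.D.

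### A.4 Proof of Lemma 1

Consider an event determined by $(D_t,M_t)$ whose probability given $S_t=s$ is $e(s)\ge\kappa$. Let $E$ denote multiplication by $e$. The state at the next occurrence of the event has transition operator
$$
K=\sum_{r\ge0}\{P(I-E)\}^rPE=(I-P+PE)^{-1}PE=(H+E)^{-1}E,\qquad H=P^{-1}-I .
$$
The series converges because $\|P(I-E)\|\le1-\kappa$. By (2), $0\le H\le(1-\rho)/\rho$. Hence
$$
E^{1/2}KE^{-1/2}=(I+E^{-1/2}HE^{-1/2})^{-1}
$$
is self-adjoint with spectrum in $[\rho_\kappa,1]$. It follows that $K(K-\zeta)^{-1}$ is holomorphic off $[\rho_\kappa,1]$, with norm at most $\kappa^{-1/2}/\mathrm{dist}(\zeta,[\rho_\kappa,1])$. It equals $I$ at $\zeta=0$ and $-\sum_{j\ge1}\zeta^{-j}K^j$ for $|\zeta|>1$.

Let $K_{d'}$ and $K_{dm}$ be the operators for the events $\{D_t=d'\}$ and $\{D_t=d,M_t=m\}$. By the strong Markov property, the conditional mean of $Y^\circ_{\tau_{jl}}$ given everything through period $t$ is
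$$
\sum_m\big(K_{d'}^j\,g_{d'm}\,K_{dm}^l\,\mu_{dm}\big)(S_t).
$$
The function
$$
\Phi(\zeta)=\sum_mK_{d'}(K_{d'}-\zeta)^{-1}\,g_{d'm}\,K_{dm}(K_{dm}-\zeta)^{-1}\mu_{dm}\tag{A.1}
$$
therefore has all the stated properties. Q.E.D.

### A.5 Proof of Lemma 2 and a dual bound

Both arguments use the quenching function of Carleman (1926). Polyanskiy et al. (2017) use related complex-analytic arguments to obtain minimax exponents for population recovery.

For $0<x_0<R_0$, define
$$
h_{x_0,R_0}(\zeta)=\frac2\pi\arcsin\frac{(R_0-x_0)(R_0+\zeta)}{(R_0+x_0)(R_0-\zeta)} .
$$
The fraction maps the slit disc $\{|\zeta|<R_0\}\setminus[x_0,R_0)$ onto the right half-plane minus $[1,\infty)$. Hence $h_{x_0,R_0}$ maps the slit disc conformally onto the strip $0<\mathrm{Re}\,h<1$ and commutes with conjugation.

Except at $\zeta=R_0$, it has continuous boundary values, taken separately on each side of the slit. Their real part is $0$ on the circle and $1$ on the slit. Finally,
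$$
h_{x_0,R_0}(0)=\frac2\pi\arcsin\frac{R_0-x_0}{R_0+x_0}=1-2\beta(x_0/R_0).\tag{A.2}
$$

*Proof of Lemma 2.* Choose $R>1$ with $\beta(\rho_\kappa/R^2)>a$, and put $h=h_{\rho_\kappa,R^2}$. By (A.2), the number $h_1=h(0)/(1-2a)$ lies in $(h(0),1)$. By continuity there is $\eta\in(0,\rho_\kappa/2)$ such that $\mathrm{Re}\,h\ge h_1$ at all points with $|\zeta|\le R$ within distance $\eta$ of the ray $[\rho_\kappa,\infty)$.

The domain $\{|\zeta|<R,\ \mathrm{dist}(\zeta,[\rho_\kappa,\infty))>\eta\}$ contains $0$. Its boundary consists of an arc $\Gamma_1$ of the circle $|\zeta|=R$ and a curve $\Gamma_2$ at distance $\eta$ from the ray. Set
$$
F(\zeta)=\delta^{\{h(\zeta)-h(0)\}/\{h_1-h(0)\}},\qquad w_k=\frac1{2\pi\mathrm i}\int_{\Gamma_1}F(\zeta)\,\zeta^{-k-1}\,d\zeta .\tag{A.3}
$$
Then $F(0)=1$, $|F|\le\delta$ on $\Gamma_2$, and $|F|\le\delta^{1-1/(2a)}$ on $\Gamma_1$. The weights are real by symmetry and satisfy the stated bound.

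Cauchy's formula and termwise integration on $\Gamma_1$ give
$$
\Phi(0)=\sum_{k\ge1}w_k\Phi_k+\frac1{2\pi\mathrm i}\int_{\Gamma_2}F(\zeta)\Phi(\zeta)\frac{d\zeta}\zeta .
$$
On $\Gamma_2$ we have $|\zeta|\ge\rho_\kappa/2$ and $\mathrm{dist}(\zeta,[\rho_\kappa,1])\ge\eta$, which bounds the last term as claimed. Q.E.D.

**Lemma A2.** Let $0<x_0<R_0<1$.

(i) For each $\varepsilon\in(0,1)$, there is a signed measure $\nu$ on $[x_0,R_0]$, of total variation at most $1/x_0$, such that for every polynomial $\varphi$,
$$
\Big|\int\varphi\,d\nu-\varepsilon^{2\beta(x_0/R_0)}\varphi(0)\Big|\le\varepsilon\max_{|\zeta|=R_0}|\varphi(\zeta)| .
$$

(ii) For each $k\ge1$, there is a signed measure $\nu$ on $[x_0,R_0]$, of total variation at most one, such that $\int\varphi\,d\nu=\{(R_0-x_0)/(2e)\}^k\varphi(0)$ for every polynomial of degree at most $k$.

*Proof.* (i) Let $F=\varepsilon^{1-h_{x_0,R_0}}$. Then $|F|\le1$ on the slit disc, $|F|=\varepsilon$ on the circle, and $F(0)=\varepsilon^{2\beta(x_0/R_0)}$. Apply Cauchy's formula to $F\varphi$ on the slit disc. This is valid because $F$ is bounded and has continuous boundary values except at $R_0$.

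The circle contributes at most $\varepsilon\max|\varphi|$ in absolute value. The two sides of the slit contribute $\int\varphi\,d\nu$, where $\nu(dx)=\mathrm{Im}\,F(x+\mathrm i0)\,dx/(\pi x)$.

(ii) Interpolate at $k+1$ equally spaced points of $[x_0,R_0]$. The absolute values of the Lagrange polynomials at $0$ sum to at most
$$
\sum_{j=0}^k\frac{\{k/(R_0-x_0)\}^k}{j!\,(k-j)!}\le\Big(\frac{2e}{R_0-x_0}\Big)^k .
$$
Rescaling the interpolation weights gives $\nu$. Q.E.D.

### A.6 Proof of Theorem 3

Write $A=\delta^{1-1/(2a)}$ and let $\|\cdot\|_2$ be the root mean square. Since $\delta\ge(NT)^{-a}$ and $n\ge T/(2W)$,
$$
A/\sqrt{nN}\le\delta\sqrt{2W}.\tag{A.4}
$$
Let $Z_i^\circ$ be $Z_i$ computed with $Y^\circ$ in place of $Y^*$.

**Step 1: Truncation.** In every period, the awaited event has conditional probability at least $\kappa$. A geometric variable $G$ with success probability $\kappa$ satisfies $\mathrm Ee^{uG}=R$, by the choice of $u$. Successive conditioning and Markov's inequality give
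$$
\Pr(\tau_{jl}>t+W)\le R^{j+l}e^{-uW}.
$$
Truncating the times at $t+W$ therefore changes $\sum_{j,l}w_{j+l}Y^\circ_{\tau_{jl}}$ by a variable with root mean square at most
$$
2A\sum_{k\ge2}kR^{-k/2}e^{-uW/2}\le C\delta .
$$

**Step 2: Bias and variance.** By Step 1 and Lemmas 1 and 2, the contrast computed from $Y^\circ$ in the window starting at $t$ has conditional mean $v(S_t)$ given the past, where $\|v-\psi\|_{L^2(\pi)}\le C\delta$.

The contrast is bounded by $CA$ and is known by period $t+W$. Its deviations from $v(S_t)$, for $t\in\mathcal T$, are therefore martingale differences. Hence
$$
|\mathrm E(Z_i^\circ-\bar\psi_i)|\le C\delta,\qquad\|Z_i^\circ-\bar\psi_i\|_2\le C\delta+CA/\sqrt n\le C\delta\sqrt{NW},\tag{A.5}
$$
by (A.4). These differences are independent across units, so their average over $\mathcal F$ has root mean square at most $C\delta\sqrt W$.

**Step 3: Period effects.** The contrast in one window has the form $\sum_{r=1}^WB_{itr}Y^*_{i,t+r}$. The coefficients depend only on unit $i$, are bounded by $CA$, and sum to zero.

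Let $\xi_t$ be the auxiliary-fold mean of $Y_t^\circ$, and put $\Delta_{tr}=\xi_{t+r}-\xi_{t+1}$, which has mean zero. Since $Y^*_{it}=Y^\circ_{it}-\xi_t$,
$$
Z_i-Z_i^\circ=-\frac1n\sum_{r=2}^W\sum_{t\in\mathcal T}B_{itr}\Delta_{tr}.
$$
Let $y$ be the centered version of $s\mapsto\mathrm E(Y_t^\circ\mid S_t=s)$. For $t<t'$ in $\mathcal T$,
$$
\mathrm E(\Delta_{tr}\Delta_{t'r})=-\frac{\langle y,P^{t'-t-r+1}(I-P^{r-1})^2y\rangle}{N-N_1}\le0 .
$$
The entries of a covariance matrix have a nonnegative sum. Consequently,
$$
\sum_{t,t'\in\mathcal T}|\mathrm E(\Delta_{tr}\Delta_{t'r})|\le2\sum_{t\in\mathcal T}\mathrm E\Delta_{tr}^2\le Cn/N.
$$
Independence of the folds and (A.4) now give
$$
\|Z_i-Z_i^\circ\|_2\le CWA/\sqrt{nN}\le C\delta W^{3/2}.\tag{A.6}
$$
Together with Step 2, this proves (3).

**Step 4: Normality.** Under the condition on $T$, we have $\sqrt N\,\delta W^{3/2}\to0$. By (3), $\hat\vartheta$ differs from the average of the $\bar\psi_i$ by $o_p(N^{-1/2})$. By (A.5) and (A.6), $\|Z_i-\bar\psi_i\|_2\to0$, so $\hat s^2-\mathrm{Var}(\bar\psi_i)\to0$ in probability.

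The $\bar\psi_i$ are independent, identically distributed, and bounded, with variance bounded away from zero. The Lindeberg central limit theorem and Slutsky's theorem complete the proof. Q.E.D.

### A.7 Proof of Theorem 4

For the upper bound, apply (3) with $a=\beta_*-\epsilon/2$. The average of the $\bar\psi_i$ has variance at most $8/N$. The factor $W^{3/2}$ is logarithmic in $1/\delta$ and is absorbed by a small change in the exponents.

For the lower bound, we construct confounders that make excursions from a central state. An excursion reveals its outcome level only if one particular treatment–mediator pair occurs during it.

**Step 1: The models.** Put $\omega=\rho(1-\kappa)$ and define
$$
r(x)=\omega+(1-\omega)x,\qquad e(x)=\frac{(1-\omega)x}{r(x)} .
$$
Both functions increase, with $r(\rho_\kappa)=\rho$ and $e(\rho_\kappa)=\kappa$. They satisfy
$$
re=(1-\omega)x,\qquad r(1-e)=\omega .\tag{A.7}
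$$
Choose $\rho_\kappa<x_0<R_0<1$ with $\beta':=\beta(x_0/R_0)\le\beta_*+\epsilon$. Note that $\beta'<1/2$. Put $\gamma=r(x_0)-\rho>0$.

The states are a center $o$ and leaves $(x,y)\in[x_0,R_0]\times\{-1,1\}$. From the center, the chain moves with probability $\gamma$ to a leaf drawn from a law $G$, and otherwise stays. At leaf $(x,y)$ it stays with probability $r(x)$, and otherwise returns to the center.

Detailed balance holds for
$$
\pi(\{o\})=\pi_o,\qquad\pi(dx,y)=\frac{\pi_o\gamma\,G(dx,y)}{1-r(x)},
$$
and the normalizing constant $\pi_o$ is bounded away from zero uniformly in $G$.

Let $\gamma'=1-r(x_0)$. The inequality $(p-q)^2\le(1+\gamma/\gamma')p^2+(1+\gamma'/\gamma)q^2$ gives
$$
\langle f,(I-P)f\rangle=\int_{\text{leaves}}\{f-f(o)\}^2(1-r)\,d\pi\le(\gamma+\gamma')\|f\|^2=(1-\rho)\|f\|^2 .
$$
Thus the first condition of (2) holds.

At the center, all treatment–mediator pairs are equally likely and $Y=0$. Fix a mediator value $m_0$. At leaf $(x,y)$, the pair $(d,m_0)$ has probability $e(x)$ and gives $Y=y$. The other pairs are equally likely and give $Y=0$. Since $e\ge\kappa$ and $1-e\ge\omega\ge(Q-1)\kappa$, the model belongs to $\mathcal P(\rho,\kappa)$.

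**Step 2: Separation of the effects.** Let $p(x)=(1-\omega)x+(J-1)\omega/(Q-1)$. The effect is zero at the center. At leaf $(x,y)$ it equals $y\chi(x)$, where
$$
\chi(x)=\frac1J\ \ \text{for the direct effect},\qquad\chi(x)=\frac{(1-\omega)x}{p(x)}-\frac1J\ \ \text{for the indirect effect}.
$$
In both cases $rp\chi$ is a polynomial of degree at most two that does not vanish at $0$.

Let $\nu$ be either measure in Lemma A2, and put $b(x)=b_0\,r(x)\{1-r(x)\}p(x)$. Choose the constant $b_0>0$ so small that $2b|\nu|$ has mass at most $1/2$ for all these measures. Let $G_0$ be $2b|\nu|$ completed to a probability measure by an atom at $R_0$. Define
$$
G^\pm(dx,y)=\tfrac12\{G_0(dx)\pm y\,b(x)\,\nu(dx)\}\ge\tfrac14G_0(dx).
$$
The two laws have the same $x$-marginal, and hence the same $\pi_o$. Their effects are
$$
\vartheta^\pm=\pm\,\pi_o\gamma b_0\int rp\chi\,d\nu .\tag{A.8}
$$

**Step 3: Distance between the observed laws.** Reveal to the statistician the periods spent at the center. The *record* of an excursion consists of its length $\ell$, the positions of the $k$ occurrences of $(d,m_0)$, and, if $k\ge1$, the sign $y$.

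One unit's data are a function of the following independent objects:

- the record from period 1 onward of a possible initial excursion;
- the records of at most $T$ later excursions;
- further randomness whose law is the same in both models.

By (A.7), a given record with $k\ge1$ has probability
$$
(1-\omega)^k\omega^{\ell-k}\int v(x)\,x^k\,G^\pm(dx,y).\tag{A.9}
$$
Here $v=(1-r)/r$ for a later excursion. For the initial excursion, whose leaf has law proportional to $G^\pm/(1-r)$, the function $v$ is a constant multiple of $1/r$. In either case $v$ is the same in both models and is bounded above and away from zero. Moreover, $vb$ is a polynomial of degree at most three with bounded coefficients. Records with $k=0$ have equal probabilities in the two models.

Take $\nu$ from Lemma A2(i). For $k\ge1$ the polynomial $x^kvb$ vanishes at $0$, so the two integrals in (A.9) differ by at most $C\varepsilon R_0^k$. Each is at least $cR_0^k$, because of the atom at $R_0$.

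Since $\sum_{\ell\ge k}\binom\ell k\omega^{\ell-k}=(1-\omega)^{-k-1}$, the chi-squared divergence between the record laws is at most
$$
C\sum_{k\ge1}\sum_{\ell\ge k}\binom\ell k(1-\omega)^k\omega^{\ell-k}\,\varepsilon^2R_0^k\le C\varepsilon^2 .
$$
The Kullback–Leibler divergence between the laws of the whole panel is therefore at most $CNT\varepsilon^2$.

Set $\varepsilon=c_0(NT)^{-1/2}$ with $c_0$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. By (A.8), Lemma A2(i), and $2\beta'<1$,
$$
|\vartheta^+-\vartheta^-|\ge c\,\varepsilon^{2\beta'}-C\varepsilon\ge c'(NT)^{-\beta'} .
$$
Le Cam's two-point bound states that the minimax absolute error is at least $\frac12|\vartheta^+-\vartheta^-|$ times one minus the total variation distance. Hence $\mathcal R_{N,T}\ge c(NT)^{-\beta_*-\epsilon}$.

**Step 4: Finitely many periods.** Take instead $\nu$ from Lemma A2(ii) with degree $T+3$. Only the first $T$ periods of each record can affect the data.

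The probability that an excursion lasts at least $T$ periods and begins with a given record again has the form (A.9), with $\ell=T$ and $v$ divided by $1-r$. The product $vb$ is still a polynomial of degree at most three. Thus $\int x^kvb\,d\nu=0$ for $1\le k\le T$ in every case, and the two observed laws coincide.

By (A.8), the effects differ by at least $ce^{-CT}$. Hence $\mathcal R_{N,T}\ge ce^{-CT}$.

**Step 5: Sampling of units.** Fix $x\in[x_0,R_0]$ with $\chi(x)\ne0$. Let each unit stay forever at $(x,y)$, where $\Pr(y=1)=(1\pm c_0N^{-1/2})/2$. These two models have $P=I$ and belong to $\mathcal P(\rho,\kappa)$.

Their Kullback–Leibler divergence is at most $Cc_0^2$, even if every $y$ is revealed. Their effects differ by $2c_0|\chi(x)|N^{-1/2}$. Hence $\mathcal R_{N,T}\ge cN^{-1/2}$. Combining Steps 3–5 proves the lower bound. Q.E.D.
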